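# The Exact Query Exponent of Dynamic Bucketing with Near-Linear Tree Indexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** DB-LSH finds approximate near neighbors by searching trees over Gaussian projections with a cube centered at the query. Its analysis assumes that each point in the cube is found in logarithmic time. We ask what the search costs with the best possible tree. Let $c$ be the approximation ratio and $\delta(c)=2/(1+\sqrt{2c^2-1})$. For $n^{o(1)}$ projections and trees whose regions have VC dimension $n^{o(1)}$, we prove that the optimal worst-case query exponent is exactly

$$\sigma(c)=\begin{cases}1,&c\le\sqrt5,\\ 4\delta(c)\,(1-\delta(c)),&c>\sqrt5.\end{cases}$$

The lower bound applies to schemes that capture a near point with constant probability and finish their window searches before reporting that nothing is near. For the upper bound, one box tree comes within any fixed $\epsilon$ of $\sigma(c)$ on every dataset, for all radii and all fixed ratios. We also show that, with arbitrary data-independent linear projections and window shapes, the expected cost of complete tree searches has exponent at least $\delta(c)>1/c$. For large bucket widths, our bounds refute the query time stated for DB-LSH.

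**Index Terms:** locality-sensitive hashing, window queries, R-trees, hypercontractivity.

## I. Introduction

Approximate near neighbor search asks for a data point within distance $cr$ of a query, given that one lies within distance $r$. Locality-sensitive hashing (LSH) solves it in sublinear time [2]. In Euclidean space, projecting onto Gaussian directions and rounding to a fixed grid gives a query exponent of at most about $1/c$ [3].

A fixed grid may separate a query from its neighbor. DB-LSH, by Tian, Zhao and Zhou [1], avoids this by centering the bucket at the query. It stores $L$ projections of dimension $K$ in R\*-trees and retrieves each bucket by a window query. Its stated exponent is $\rho^*\le1/c^\alpha$, where $\alpha$ grows without bound with the bucket width. This is far below the $1/c^2$ limit for data-independent hashing [4].

However, $\rho^*$ counts only the points inside the windows. The proof of Theorem 2 in [1] charges $O(\log n)$ time for finding each of them, although $K$ is itself of order $\log n$. One might hope that a better tree would justify the charge. This leads to our question: *what is the query exponent of dynamic bucketing when the tree search is paid for and the tree is optimal?* Table I summarizes the answer.

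**Table I. Query exponents**

| Method | Index size | Exponent |
|---|---|---|
| Static grid [3] | $n^{1+\rho+o(1)}$ | $\rho\le1/c+\epsilon$ |
| Data-dependent filters [6] | $n^{1+o(1)}$ | $(2c^2-1)/c^4$ |
| DB-LSH, candidates only [1] | $n^{1+\rho^*+o(1)}$ | $\rho^*\le1/c^\alpha$ |
| **Gaussian cube windows, best tree** | $n^{1+o(1)}$ | **exactly** $\sigma(c)\sim4\sqrt2/c$ |
| **Any data-independent windows, complete searches** | up to $n$ trees | at least $\delta(c)\sim\sqrt2/c$ |

Our contributions, in the model of Section III, are the following.

- We build a single box tree, knowing neither $r$ nor $c$, whose exponent is within any fixed $\epsilon$ of $\sigma(c)$ on every dataset (Theorem 1).
- We prove the matching lower bound for all tree indexes over $n^{o(1)}$ Gaussian projections. It holds with high probability, even for trees tailored to the data (Theorem 2). It also holds in expectation for data-independent list structures of near-linear size (Proposition 1).
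- We show that more trees, or other data-independent projections and window shapes, improve the exponent of complete searches by at most a factor of four and never reach $1/c$ (Theorem 3).

Section II reviews related work and Section III defines the model. Section IV describes the index and Section V proves the bounds. Section VI applies them to the parameters of DB-LSH, and Section VII concludes.

## II. Related Work

### A. Dynamic Bucketing and Tree Indexes

**Query-centered methods.** QALSH [7] uses intervals around the projected query, SRS [8] and PM-LSH [9] use balls, and DB-LSH uses cubes. We know of no earlier tight bound for any of these designs that optimizes over the tree.

**Bounds for trees.** Agarwal et al. [10] show that box trees need about $n^{1-1/K}$ steps for worst-case windows in fixed dimension. Chan [11] obtains sublinear orthogonal range searching in logarithmic dimension with lopsided k-d trees. Bazzani and Dasgupta [12] prove that exact search in the median k-d tree visits every leaf on suitable high-dimensional random data.

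The closest lower bound is Pestov's $\Omega(n^{1/4})$ for exact search in metric trees of low VC dimension [13]. We borrow his use of VC theory to handle trees chosen after seeing the data. None of these results determines the dependence on $c$.

### B. Additional Techniques

Our index uses the decomposition into dense clusters and a pseudorandom remainder of Andoni and Razenshteyn [5], together with the cap carving used there. Lopsided coordinate cuts also appear in Indyk's $\ell_\infty$ structure [14]. We add the analysis of exact windows and a slab step that makes the tree independent of the radius. Our tree is optimal for dynamic bucketing, but the filters of [6], which do not answer window queries, are faster for near neighbor search.

Expansion and hypercontractivity are established routes to near neighbor lower bounds [6], [15], [16]. Andoni, Croitoru and Pătraşcu [17] use product measures with rapidly decaying levels for $\ell_\infty$. Our new ingredient is a hypercontractive coupling of truncated Gaussians that always stays inside the window.

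## III. Preliminaries

We write $\gamma$ for standard Gaussian measure, $\bar\Phi$ for the standard normal tail, $B(z,R)$ for a closed Euclidean ball, and $x_+=\max\{x,0\}$. The parameters $c$ and $\epsilon$ are fixed and $n$ is large. Queries are independent of the randomness of the index. In proofs we rescale so that $r=1$.

### A. Problem Definitions

**Definition 1 ($(r,c)$-NN search).** Given $n$ points in $\mathbb R^d$ and a query $q$, return a point within $cr$ of $q$ if some point is within $r$. Return nothing if no point is within $cr$.

**Definition 2 (Tree index).** A tree index for $n$ points of $\mathbb R^K$ is a rooted tree with one leaf per point and a closed region at each node. A leaf's region contains its point, and each region contains those of its children. The regions come from a family, fixed in advance, of VC dimension $n^{o(1)}$. The tree may depend on everything except the query.

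A *complete window search* tests the root and all children of every node whose region meets the window. Its *cost* is the number of nodes tested.

Fan-out, depth and overlap are unrestricted. A *box tree* uses minimum bounding boxes, which have VC dimension $2K$, so all R-tree variants are covered when $K=n^{o(1)}$.

### B. Dynamic Bucketing

A table consists of a $K\times d$ matrix $G$ with independent standard normal entries and a tree index on the projected data. For bucket width $w_0=2a$, the window is $Gq+[-ar,ar]^K$. It contains a given point at distance $r$ with probability $p_1^K$, where $p_1=1-2\bar\Phi(a)$.

**Definition 3.** A *near-linear dynamic bucketing scheme* has $L$ tables with $KL=n^{o(1)}$ and $Lp_1^K=\Omega(1)$. It answers $(r,c)$-NN queries correctly with constant probability. It may stop early with a point, but it returns nothing only after completing its window searches.

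The condition $Lp_1^K=\Omega(1)$ is necessary for some window to capture a point at distance $r$ with constant probability.

For $c>1$, let $R_c>0$ solve $R_c^2+(R_c+1)^2=c^2$. Then $\delta(c)=1/(R_c+1)>1/c$. For $c>\sqrt5$ we have $R_c>1$ and

$$\sigma(c)=\frac{4R_c}{(R_c+1)^2}=1-\Big(\frac{R_c-1}{R_c+1}\Big)^2 .$$

The function $\sigma$ is continuous and nonincreasing on $(0,\infty)$, and $\sigma(c)\le4\delta(c)$ for $c>1$.

**Observation 1.** For $R\ge0$ and $D>0$,

$$\min\Big\{1,\frac{(R+1)^2}{D^2}\Big\}-\frac{(R-1)_+^2}{D^2}\le\sigma\big(\sqrt{R^2+D^2}\big).$$

*Proof.* Put $c^2=R^2+D^2$. We may assume $c>\sqrt5$. If $R\ge R_c$, then $D\le R_c+1$, and the left side is at most $1-(R_c-1)^2/(R_c+1)^2$. If $R\le R_c$, then $D\ge R_c+1$. Since $(R+1)^2-(R-1)_+^2$ is increasing, the left side is then at most $4R_c/(R_c+1)^2$. ∎

## IV. Our Method

### A. Overview

The following picture motivates the construction. Suppose the data are spread over a sphere of radius $R$ about the origin, and the query has norm $D$. Take $M\approx e^{a^2/2}$ projected coordinates, and assign each point to the first coordinate in which it exceeds about $Ra$.

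The window meets the $i$-th group only if the query exceeds $(R-1)a$ in coordinate $i$. Once the query exceeds $(R+1)a$ in some coordinate, the window misses every later group. These two effects give the two terms of Observation 1. Cluster removal reduces general data to this picture, and a slab step pays for clusters at scales much larger than $r$.

### B. Indexing Phase

Fix $0<\epsilon<1/10$. We use one table, with

$$M=\lceil e^{(\ln\ln n)^2}\rceil,\qquad K=(M+1)\lceil\log_2n\rceil,\qquad a=\sqrt{2\ln K},$$

$$\Lambda=\lceil M^{3/\epsilon}\rceil,\qquad \tau=\Lambda^{-2/\epsilon},\qquad \lambda=1-\epsilon^4/8 .$$

A *cell* is a node whose point set $P$ comes with a ball $B(z,R)\supseteq P$ in $\mathbb R^d$. The root is a cell of generation zero with any enclosing ball. Each generation has its own group of rows $g_0,\dots,g_M$ of $G$. If $m=|P|\le\Lambda$, the children of the cell are leaves. Otherwise we split it in three steps, discarding empty sets.

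**Clusters.** Remove $P\cap B(z,(1-\epsilon)R)$ as a cluster with ball $B(z,\lambda R)$. Then repeat the following while possible. Find a remaining point $x$ such that at least $\epsilon^2m/(2M)$ remaining points $y$ satisfy $\langle x-z,y-z\rangle\ge\epsilon^2R^2/2$. Remove those points as a cluster with ball $B(z+\frac{\epsilon^2}2(x-z),\lambda R)$. Call the final remainder $S$.

**Slabs.** The points of a cluster $X$ with $|X|\le\Lambda$ become leaf children of $P$. A larger cluster is sorted by $\langle g_0,\cdot\rangle$ and cut into $\Lambda$ consecutive *slabs* whose sizes differ by at most one.

In each slab, find the smallest ball centered at one of its points that misses at most $\tau|X|$ of its points. The points inside form the *core*, and the others form the *rest*. The core receives the smaller of this ball and the cluster's ball. The rest receives the cluster's ball. Both become child cells of $P$.

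**Caps.** The set $S$ becomes a child of $P$. If $|S|\le4m/M$, it forms a single *chunk*. Otherwise put $R_1=(1-2\epsilon)R$, and assign $y\in S$ to the cap $C_i$ for the first $i\in\{1,\dots,M\}$ with
$$\langle g_i,y-z\rangle\ge R_1a .$$
Cut each $C_i$ into at most $1+|C_i|M/m$ chunks of size at most $4m/M$. Chunks become child cells of $S$ with ball $B(z,R)$. Unassigned points become leaf children of $S$.

Every node stores the bounding box of its projected points. Cell sizes at least halve in each generation, so there are enough rows and the tree has $O(n)$ nodes. The construction takes polynomial time.

### C. Query Phase

We keep the points in leaf order, so that the points below any node can be sampled quickly.

> **Algorithm 1: Search($v$)**
> 1. If the box of $v$ misses the window, return.
> 2. Sample $\lceil3\log_2n\rceil$ points below $v$ independently and uniformly. If one is within $cr$ of $q$, output it and halt.
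> 3. Call Search on every child of $v$.

If the call at the root returns, the answer is nothing. This is the ordinary window search, with Step 2 replacing the candidate limit of DB-LSH.

## V. Theoretical Analysis

### A. Quality Guarantee and Query Cost

Put $s=\sigma((1-3\epsilon)c)+9\epsilon$, which tends to $\sigma(c)$ uniformly in $c$ as $\epsilon\to0$. The tree has $O(n)$ nodes, so in bounding the cost we may assume $s<1$. Then $(1-3\epsilon)c>\sqrt5$. Since $K=M^{1+o(1)}$,

$$\bar\Phi(ya)\le M^{-y^2}\quad(y\ge0),\qquad \bar\Phi(ya)\ge M^{-y^2-o(1)}\quad(\text{uniformly for }0\le y\le1).\tag{1}$$

**Lemma 1.** A split produces at most $M^2$ clusters, each contained in its ball. For every unit vector $u$, fewer than $2m/M$ points $y\in S$ satisfy $|\langle u,y-z\rangle|>\epsilon R$.

*Proof.* There are at most $1+2M/\epsilon^2\le M^2$ clusters. A point $y$ in the cluster of $x$ satisfies
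$$\|y-z-\tfrac{\epsilon^2}2(x-z)\|^2\le(1-\epsilon^4/4)R^2\le\lambda^2R^2.$$
Suppose a set $Y\subseteq S$ of at least $m/M$ points has $\langle u,y-z\rangle>\epsilon R$ throughout. Then $\langle x-z,y-z\rangle$ averages at least $\epsilon^2R^2$ over $x,y\in Y$, and it never exceeds $R^2$. For some $x\in Y$, it is therefore at least $\epsilon^2R^2/2$ on an $\epsilon^2/2$ fraction of $Y$. This would give another cluster. The same argument applies to $-u$. ∎

Call a node *rich* if at least half its points are within $c$ of $q$. We *mark* cells using only necessary conditions for a visit, so that the marks of a generation do not depend on its own rows or later ones.

The root is marked. Call a marked cell *active* if it is split and its radius exceeds $R_0=1/\ln n$. For an active cell, we mark the following cells of the next generation.

- We mark the core and rest of each slab whose range of $g_0$-values meets the interval $J=\langle g_0,q\rangle+[-a,a]$.
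- If $|S|\le4m/M$, we mark its single chunk.
- If $|S|>4m/M$ and $S$ is not rich, we mark the chunks of each $C_i$ for which

$$\langle g_i,q-z\rangle\ge(R_1-1)a\quad\text{and}\quad\langle g_j,q-z\rangle<(R_1+1)a\ \text{ for }1\le j<i.\tag{2}$$

By the definition of the caps, (2) holds whenever the bounding box of $C_i$ meets the window. The expectations in the next two lemmas are conditional on all earlier generations.

**Lemma 2.** An active cell has at most $M^{s-\epsilon+o(1)}$ marked chunks in expectation.

*Proof.* We may assume that $|S|>4m/M$ and $S$ is not rich. Write $q-z=Du$ with $D\ge0$ and $\|u\|=1$. Call $y\in S$ *exceptional* if $|\langle u,y-z\rangle|>\epsilon R$. By Lemma 1, some nonexceptional point is farther than $c$ from $q$. Hence
$$c^2<R^2+D^2+2\epsilon RD\le(1+\epsilon)(R^2+D^2),$$
and so $R_1^2+D^2\ge(1-3\epsilon)^2c^2$. If $D=0$, then $R_1>1$ and (2) never holds. Assume $D>0$ and put $\pi_\pm=\bar\Phi((R_1\pm1)a/D)$.

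The number of marked chunks is at most the sum of $1+|C_i|M/m$ over the indices satisfying (2). Exceptional points contribute at most $2$ in total.

Suppose a nonexceptional $y$ lies in $C_i$. Then either $|\langle g_i,u\rangle|>2a$, or the component of $y-z$ orthogonal to $u$ has inner product at least $(1-4\epsilon)Ra$ with $g_i$. By (1), the first event has probability at most $2M^{-4}$. The second has probability at most $M^{8\epsilon-1}$ and is independent of $\langle g_i,u\rangle$. Both depend only on $g_i$. The expectation is therefore at most

$$2+\sum_{i=1}^M(1-\pi_+)^{i-1}\big(\pi_-(1+M^{8\epsilon})+2M^{-3}\big)\le3+2M^{8\epsilon}\pi_-\min\{M,1/\pi_+\}.$$

By (1) and Observation 1, $\pi_-\min\{M,1/\pi_+\}\le M^{\sigma((1-3\epsilon)c)+o(1)}$. ∎

Put $H=\Lambda^2/\tau$ and $\Delta=8M^2\Lambda$. Let $j(R)$ be the least integer $j\ge0$ with $\lambda^jR\le R_0$. Give each cell the weight
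$$\Psi=|P|^s\,\Delta^{\min\{j(R),\,j(H)+1\}}.$$

**Lemma 3.** The cells marked by an active cell of weight $\Psi$ have expected total weight at most $\Psi$.

*Proof.* Radii never increase. By Lemma 2, the chunks contribute at most $(4/M)^sM^{s-\epsilon+o(1)}\Psi=o(\Psi)$. Call a slab *inner* if all its $g_0$-values lie in $J$. At most two other slabs of each cluster have ranges meeting $J$. Every marked core or rest thus falls into one of four classes.

1. *Cells of radius at most $H$.* Their radius is also at most $\lambda R$, so each has weight at most $\Psi/\Delta$. There are at most $2M^2\Lambda$ of them, and they contribute at most $\Psi/4$.
2. *Rests.* Since $s\ge\epsilon$, they contribute at most $M^2\Lambda\tau^s\Psi=o(\Psi)$.
3. *Cores of slabs that are not inner.* They contribute at most $2M^2(2/\Lambda)^s\Psi=o(\Psi)$.
4. *Cores of inner slabs, with radius above $H$.* A point farther than $H/2$ from $q$ has its $g_0$-value in $J$ with probability at most $2a/H$. By Markov's inequality, except with probability $2a/(H\tau)$, at most $\tau|X|$ such points of a cluster $X$ land in $J$. Each slab has more than $\tau|X|$ points. In that case, then, every inner slab has a point within $H/2$ of $q$, and the ball of radius $H$ about that point misses at most $\tau|X|$ points of the slab. So this class contributes at most $M^2\Lambda\cdot 2a\Psi/(H\tau)=o(\Psi)$ in expectation. ∎

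**Theorem 1.** The index is built without knowing $r$ or $c$, and it occupies $O((n+d)K)$ words beyond the data, where $K=n^{o(1)}$. For every fixed $c>1$ and every dataset, query and radius, Algorithm 1 is correct with probability $1-o(1)$ and runs in expected time $d\,n^{s+o(1)}$.

*Proof.* Every output is verified. A point within distance $1$ leaves the window with probability at most $2K\bar\Phi(a)\le1/a=o(1)$. If it stays inside, the search reaches it or halts earlier with a valid answer.

For the running time, the following events hold together with probability $1-O(n^{-2})$.

- Sampling would succeed at every rich node.
- All data points $x,y$ satisfy $\|G(x-y)\|_\infty\le\frac12\|x-y\|\ln n$.
- Every data point $x$ farther than $c$ from $q$ satisfies $\|G(x-q)\|_\infty>a+1$. Indeed, $c>\sqrt5$, so each row witnesses this with probability at least $M^{-1/3}$.

Failure adds $o(1)$ to the expected number of tests. When the events hold, a cell of radius at most $R_0$ has a box with sides at most $1$. If that box meets the window, all its points are within $c$ of $q$, and the search halts there. By induction, every cell whose children are tested is marked.

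Each such cell accounts for $M^{O(1)}$ tests, plus one for each of its unassigned points. A point of $S$ is farther than $(1-\epsilon)R$ from $z$, so it is unassigned with probability at most $(1-\bar\Phi((1-\epsilon)a))^M\le e^{-M^\epsilon}$. The whole tree thus has $o(1)$ unassigned points in expectation.

Weights are at least one. By Lemma 3, the expected number of marked cells in each generation is at most the weight of the root, which is at most
$$n^s\Delta^{j(H)+1}=n^se^{O(\ln^2M)}=n^{s+o(1)}.$$
There are $O(\log n)$ generations. Each test takes $O(K+d\log n)$ time, and projecting $q$ takes $O(Kd)$. ∎

### B. The Matching Lower Bound

We first replace an arbitrary tree by a family of regions that nearly covers the data distribution.

**Lemma 4.** Fix $0<\beta\le1/2$, and put $m=\lceil n^\beta\rceil$ and $h=\lfloor n/m\rfloor$. Draw $n$ points independently from a law $\mu'$. With probability $1-o(1)$, uniformly in $\mu'$, every tree index on them has regions $B_1,\dots,B_h$ such that:

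1. a complete window search costs at least the number of indices $j$ for which $B_j$ meets the window;
2. $\mu'(\bigcup_{j\in I}B_j)\ge|I|/h-n^{-\beta/3}$ for every set $I$ of indices.

*Proof.* Cut the leaves, in depth-first order, into $h$ blocks of $m$, ignoring any remainder. Let $B_j$ be the region of the lowest common ancestor of block $j$. Each block assigned to a node spans a different gap between consecutive children of that node. A node therefore has more children than assigned blocks, which proves the first claim.

For a class with shatter coefficient $S(n)$, the VC inequality [18] bounds the probability that some empirical measure deviates by more than $t$ by $8S(n)e^{-nt^2/32}$. For unions of $h$ regions, Sauer's lemma gives $\ln S(n)\le n^{1-\beta+o(1)}$. Take $t=n^{-\beta/3}/2$. The union indexed by $I$ has empirical measure at least $|I|/h-m/n$, which proves the second claim. ∎

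For the rest of this subsection, fix $c>1$ and $0<\epsilon<\sigma(c)$. Choose constants with

$$0<\kappa<1<R<D<R+\kappa,\qquad R^2+D^2>c^2,\qquad \Big(\frac{R-\kappa}D\Big)^2<\theta<1-\sigma(c)+\frac\epsilon2.\tag{3}$$

To do so, take $R$ slightly above $\max\{R_c,1\}$, and take $D-R<\kappa$ both close to $1$. Let $\gamma_b$ be the standard normal law conditioned on $[-b,b]$.

**Lemma 5.** There are constants $p\ge2/\theta$ and $b_0$ such that, for every $b\ge b_0$, some coupling $(U,V)$ of two copies of $\gamma_b$ satisfies $|RU-DV|\le\kappa b$ almost surely and
$$\big\|\mathbb E[f(V)\mid U]\big\|_p\le\|f(V)\|_{\theta p}\qquad\text{for all }f\ge0.$$

*Proof.* Fix $\xi$ with $(R-\kappa)/D<\xi<\sqrt\theta$, and fix a large integer $k$. Partition $(-b,b)$ into $I_0=(-b/k,b/k)$ and $I_{\pm i}=\pm[ib/k,(i+1)b/k)$ for $0<i<k$. As $b\to\infty$, these intervals have masses $\omega_i=\Gamma^{-i^2+o(1)}$, where $\Gamma=e^{b^2/(2k^2)}$.

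*The coupling.* Take one copy of the intervals for $U$ and another for $V$. For $i>0$:

- the parent of the $U$-interval $\pm i$ is the $V$-interval $\pm\lfloor\xi i\rfloor$;
- the parent of the $V$-interval $\pm i$ is the $U$-interval $\pm(i-1)$.

In decreasing order of $|i|$, pair each interval with its parent, using all of its mass that is not already paired with its children. Children have larger absolute index, so this mass is $(1-o(1))\omega_i>0$. The two central intervals are left with equal mass $1-o(1)$, and we pair them. Within each pair, draw $U$ and $V$ independently from their conditional laws.

On every pair used,
$$|RU-DV|\le\big(\max\{|R-D\xi|,\,D-R\}+O(1/k)\big)\,b.$$
The maximum is less than $\kappa$, so the first claim holds for large $k$.

*Indicators.* Let $Tf=\mathbb E[f(V)\mid U]$ and $p=2k^2/\theta$. By Jensen's inequality, it suffices to treat functions that are constant on each interval. Let $\mathbf 1_j$ be the indicator of $I_j$, with $j>0$. The function $T\mathbf 1_j$ is at most $1$ on the children of $I_j$, whose indices are at least $j/\xi$. It is at most $\omega_j/\omega_{j-1}\le\Gamma^{-1+o(1)}$ on the parent, and it vanishes elsewhere. Therefore

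$$\|T\mathbf 1_j\|_p^p\le\Gamma^{-j^2/\xi^2+o(1)}+\Gamma^{-p+o(1)}=o(\omega_j^{1/\theta}),$$
$$\|T\mathbf 1_j\|_2^2\le\Gamma^{-j^2/\xi^2+o(1)}+\omega_j^2/\omega_{j-1}=o(\omega_j).$$

Negative $j$ are symmetric.

*Mean-zero functions.* Let $\psi$ have mean zero and value $\psi_j$ on $I_j$. Then $T\psi$ equals $\sum_{j\ne0}(\psi_j-\psi_0)T\mathbf 1_j$ minus the mean of that sum. Since $\omega_j\le\omega_0$, we have $|\psi_j-\psi_0|\,\omega_j^{1/t}\le2\|\psi\|_t$ for $t\ge1$. There are fewer than $2k$ terms, so for some $\zeta=o(1)$ independent of $\psi$,
$$\|T\psi\|_2\le\zeta\|\psi\|_2,\qquad\|T\psi\|_p\le\zeta\|\psi\|_{\theta p}.$$

*Contraction.* This step follows a classical idea of Glimm [19]. For fixed $t\ge2$ and all $y\ge-1$, the quantity $(1+y)^t-1-ty$ lies between two positive constant multiples of $y^2+|y|^t$. Normalize $f=1+\psi$ to have mean one, and put $X=\|\psi\|_2^2+\|\psi\|_{\theta p}^{\theta p}$. With constants $C_1,C_2>0$ independent of $b$,

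$$\|f\|_{\theta p}^p\ge(1+C_1X)^{1/\theta}\ge1+\max\{C_1X,(C_1X)^{1/\theta}\},$$
$$\|Tf\|_p^p\le1+C_2\big(\zeta^2X+\zeta^pX^{1/\theta}\big).$$

For large $b$, the second bound is at most the first. ∎

We now use the coupling to plant a point in the window of a random query. Let $\mu=N(0,R^2I_K)$ and $\nu=N(0,D^2I_K)$.

**Lemma 6.** For every $\beta>0$ there is $\eta>0$ with the following property. If $p_1^K\ge n^{-\eta}$, there are a random pair $(x,y)$ and a function $Z$ of $y$ such that:

1. $y\sim\nu$ and $\|x-y\|_\infty\le a$;
2. $\Pr[x\in A,\,y\in F\mid Z]\le\Pr[x\in A\mid Z]^{1-1/p}\Pr[y\in F\mid Z]^{1/(\theta p)}$ for all measurable $A,F$;
3. with probability $1-o(1)$ over $Z$, we have $\Pr[x\in A\mid Z]\le n^{\beta/7}\mu(A)$ for all measurable $A$.

*Proof.* Write $y=Dv$ with $v\sim\gamma$, and put $b=a/\kappa$. If $b\ge b_0$, let $E=\{i:|v_i|>b\}$. Otherwise let $E$ contain every coordinate. Let $Z$ record $E$ and the values $v_i$ for $i\in E$.

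Given $Z$, treat the coordinates independently. For $i\notin E$, let $(x_i/R,v_i)$ follow the coupling of Lemma 5. For $i\in E$, draw $x_i$ from $N(0,R^2)$ conditioned on $|x_i-y_i|\le a$. The first claim is immediate.

Contractions from $L^{\theta p}$ to $L^p$ tensorize because $\theta p\le p$ [20]. On the coordinates in $E$, the value $y_i$ is constant given $Z$, so contraction is trivial there. Hölder's inequality now gives the second claim.

Given $Z$, the law of $x$ is $\mu$ conditioned on a product of intervals $\Omega$. Put $\ell=\ln(1/p_1)$, so that $K\ell\le\eta\ln n$. A factor outside $E$ has measure at least $p_1$. A factor in $E$ has measure at least $(p_1/R)\,e^{-D^2v_i^2/(2R^2)}$, because $\gamma(t+I)\ge e^{-t^2/2}\gamma(I)$ for a symmetric interval $I$. Thus
$$-\ln\mu(\Omega)\le K\ell+C\sum_iY_i,\qquad Y_i=(1+v_i^2)\,\mathbf 1[i\in E].$$

The $Y_i$ are independent, and $\mathbb EY_i\le\mathbb EY_i^2\le C'\ell$ for a constant $C'$. For $b\ge b_0$, this follows from $\mathbb EY_i^2=O(\bar\Phi(\kappa b))$ and $\ell\ge2\bar\Phi(\kappa b)$. For $b<b_0$, it follows from $\ell\ge2\bar\Phi(b_0)$.

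By Chebyshev's inequality, $\sum_iY_i\le2C'\eta\ln n$ with probability $1-o(1)$. Taking $\eta$ small gives $\mu(\Omega)\ge n^{-\beta/7}$, which is the third claim. ∎

**Theorem 2.** For all $c>1$ and $\epsilon>0$ there is $\eta>0$ with the following property. Suppose $K=n^{o(1)}$, $p_1^K\ge n^{-\eta}$ and $d\ge K^2\ln^2n$. There is a random dataset and query, independent of $G$, such that for any way of building the tree index, with probability $1-o(1)$:

- no data point is within $cr$ of the query;
- the complete window search costs at least $n^{\sigma(c)-\epsilon}$.

*Proof.* Draw the data points independently from $N(0,R^2I_d/d)$ and the query from $N(0,D^2I_d/d)$. By (3) and the chi-square tail bound, all distances to the query exceed $c$ with probability $1-n^{-\omega(1)}$.

Given $G$, the projected data have law $\mu'=N(0,R^2\Sigma)$ and the projected query has law $N(0,D^2\Sigma)$, where $\Sigma=GG^{\mathsf T}/d$. We have $\mathbb E\|\Sigma-I\|_F^2=K(K+1)/d=o(1)$. So with probability $1-o(1)$, writing $\lambda_i$ for the eigenvalues of $\Sigma$,
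$$\int\Big(\frac{d\mu}{d\mu'}\Big)^2d\mu'=\prod_i\frac{\lambda_i}{\sqrt{2\lambda_i-1}}=1+o(1).$$
By Cauchy–Schwarz, $\mu(A)\le\sqrt{2\mu'(A)}$ for every $A$. The same calculation shows that the query law is within $o(1)$ of $\nu$ in total variation. We may therefore take the center of the window to be $y\sim\nu$.

Put $\beta=\epsilon/6$ and $N=n^{1-\theta-3\beta}\ge n^{\sigma(c)-\epsilon}$. Fix such a $G$, data satisfying Lemma 4, the tree, and a value of $Z$ satisfying the third claim of Lemma 6. All probabilities below are conditional on these.

Let $Q$ be the set of centers whose window meets at most $N$ of the regions $B_j$. Let $Q_j\subseteq Q$ consist of those whose window meets $B_j$. Since $\sum_j\Pr[y\in Q_j]\le N$, the set
$$I=\{j:\Pr[y\in Q_j]\le Nn^\beta/h\}$$
has at least $(1-n^{-\beta})h$ elements. The complement of $\bigcup_{j\in I}B_j$ then has $\mu'$-measure at most $2n^{-\beta/3}$, and hence $\mu$-measure at most $2n^{-\beta/6}$. By the third claim of Lemma 6, the planted point $x$ lies in this complement with probability $o(1)$.

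Partition the union into sets $A_j\subseteq B_j$. Since $x$ always lies in the window, the events $x\in A_j$ and $y\in Q$ together imply $y\in Q_j$. The second claim of Lemma 6 and concavity give

$$\Pr[y\in Q]\le o(1)+\sum_{j\in I}\Pr[x\in A_j]^{1-1/p}\Big(\frac{Nn^\beta}h\Big)^{1/(\theta p)}\le o(1)+\big(Nn^\beta h^{\theta-1}\big)^{1/(\theta p)}.$$

Since $Nn^\beta h^{\theta-1}=O(n^{-\beta})$, this is $o(1)$. Outside $Q$, the cost exceeds $N$ by Lemma 4. ∎

**Corollary 1.** For every $c>1$, the infimum of the worst-case expected query exponents of near-linear dynamic bucketing schemes is $\sigma(c)$.

*Proof.* Theorem 1 gives the upper bound. Every such scheme has $p_1^K\ge n^{-o(1)}$. On the instance of Theorem 2 it must return nothing with constant probability, and to do so it must complete the search of its first table. ∎

The lower bound also holds for list-of-points structures [6], which include grids and hash tables. Such a structure is a random family of pairs $(A_j,F_j)$ of subsets of $\mathbb R^K$, independent of the data and of $G$. List $j$ stores the projected points in $A_j$. A window with center $y$ scans every list with $y\in F_j$, at a cost of one plus its length.

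**Proposition 1.** Suppose $p_1^K\ge n^{-o(1)}$. Consider a list structure of expected total length $n^{1+o(1)}$ that finds each point of a window with probability at least $1/2$. For every $\epsilon>0$, its expected cost is at least $n^{\sigma(c)-\epsilon}$ on some instance with no point within $cr$ of the query.

*Proof.* Use the data $Re_1,\dots,Re_n$ and the query $De_0$ in $\mathbb R^{n+1}$. Their projections are independent, with laws $\mu$ and $\nu$. Let $N$ be the expected cost, take $(x,y,Z)$ from Lemma 6, and put $\nu_j=\Pr[y\in F_j\mid Z]$.

By Markov's inequality, with probability at least $3/4$ the family and $Z$ satisfy the third claim of Lemma 6 together with
$$\sum_j\mu(A_j)\le n^{o(1)},\qquad\sum_j\nu_j\,(1+n\mu(A_j))\le10N.$$
For some such outcome, $(x,y)$ lies in some $A_j\times F_j$ with conditional probability at least $1/4$. Lemma 6 and Hölder's inequality give
$$\frac14\le n^{\beta/7}\Big(\sum_j\mu(A_j)\Big)^{1-1/(\theta p)}\Big(\sum_j\mu(A_j)^{1-\theta}\nu_j\Big)^{1/(\theta p)}.$$
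Since $t^{1-\theta}\le n^{\theta-1}(1+nt)$ for $t\ge0$, we obtain $N\ge n^{1-\theta-\theta p\beta/7-o(1)}$. The constant $p$ does not depend on $\beta$, so we may take $\beta$ small enough. ∎

### C. Other Windows and More Tables

Now let $G_1,\dots,G_L$ be arbitrary random linear maps and $W_1,\dots,W_L$ arbitrary random Borel sets, chosen independently of the data and the query. Table $i$ uses the window $G_iq+W_i$.

**Theorem 3.** Fix $c>1$ and $0<\epsilon<1$, and let $L\le n$ and $d\ge\ln^2n$. Suppose that
$$\sum_i\Pr[G_iv\in W_i]\ge\pi\ge1/n\qquad\text{whenever }\|v\|\le r.$$
For any way of building the tree indexes, the complete window searches have expected total cost at least $\pi\,n^{\delta(c)-\epsilon}$ on some instance with no point within $cr$ of the query.

*Proof.* Choose new constants $0<\kappa<1$, $R>0$ and $D=R+\kappa$ with $R^2+D^2>c^2$ and $\delta'=\kappa/D>\delta(c)-\epsilon/2$. Draw the instance as in Theorem 2.

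Condition on the maps and windows. Let $z\sim N(0,I_d/d)$, let $\gamma_i$ be the law of $G_iz$, and put $P_i=\gamma_i(W_i/\kappa)$. Since $\|\kappa z\|\le1$ with probability at least $1/2$, we have $\mathbb E\sum_iP_i\ge\pi/2$.

Apply Lemma 4 to table $i$ with $\beta=\epsilon/3$. Its second claim, applied to the regions of $\mu'$-measure below $1/(2h)$, shows that there are at most $h/2$ of them. Let $B$ be one of the other regions, so that $\gamma_i(B/R)\ge1/(2h)$.

Every Gaussian measure, degenerate or not, is log-concave: $\gamma_i((1-t)A+tA')\ge\gamma_i(A)^{1-t}\gamma_i(A')^t$ [21]. By this and symmetry, the window meets $B$ with probability

$$\gamma_i\Big(\frac{B-W_i}D\Big)=\gamma_i\Big((1-\delta')\frac BR+\delta'\frac{-W_i}\kappa\Big)\ge(2h)^{\delta'-1}P_i^{\delta'}\ge(2h)^{\delta'-1}P_i.$$

Summing over regions and tables, the expected number of regions met is $\Omega(\pi h^{\delta'})$. This number never exceeds $n^2$, and some point is within $c$ of the query with probability only $n^{-\omega(1)}$. Discarding those instances and fixing the worst remaining one proves the theorem. ∎

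## VI. The Parameter Settings of DB-LSH

The analysis in [1] sets $p_2=1-2\bar\Phi(w_0/(2c))$ and $K=\log_{1/p_2}(n/t)$ for a constant $t$. A query starts at radius $1$ and stops on finding a valid point or after $2tL+1$ candidates. Increasing $w_0$ drives $\rho^*$ to zero, but it drives the true exponent to one.

**Corollary 2.** For every $\epsilon>0$ there is $C$ with the following property. Fix $c>1$, $t$ and $w_0\ge Cc$. With the prescribed $K$ and any tree indexes, DB-LSH takes time at least $n^{1-\epsilon}$ with probability at least $1/2-o(1)$ on some input.

*Proof.* The first window is also a window for radius $c/2$ with $a=w_0/c$. It captures a point at that distance with probability $(t/n)^{\rho'}$, where
$$\rho'=\frac{\ln\big(1-2\bar\Phi(w_0/c)\big)}{\ln\big(1-2\bar\Phi(w_0/(2c))\big)}\to0\qquad\text{as }w_0/c\to\infty.$$
Apply Theorem 2 with radius $c/2$ and ratio $2$, for which $\sigma(2)=1$. With probability $1-o(1)$, all data points are farther than $c$ from the query. The expected number of candidates is then at most $tL$, so the candidate limit is reached with probability below $1/2$. Otherwise the first search runs to completion. ∎

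**Example.** The experiments in [1] use $c=1.5$ and $w_0=9$, for which $\rho^*\approx0.0025$. Keep these values, take the prescribed $K$, and apply Theorem 3 with radius $9/8$ and ratio $4/3$. Here $\delta(4/3)>0.769$ and
$$\pi=(1-2\bar\Phi(4))^K\ge n^{-0.024}.$$
Completing the first window search therefore has expected cost above $n^{0.74}$ on some input, whichever tree is used.

**Remark.** These are asymptotic worst-case statements. They do not affect the candidate count and accuracy guarantee of [1], or its measurements, which use $K\le12$.

## VII. Conclusion

With near-linear tree indexes, dynamic bucketing over Gaussian projections has query exponent exactly $\sigma(c)$. A polynomial saving over a linear scan is possible precisely when $c>\sqrt5$, and one box tree then comes arbitrarily close to the best exponent at every radius. With more tables or other data-independent windows, the optimal exponent lies between $\delta(c)$ and $\sigma(c)\le4\delta(c)$, and its exact value remains open. Our tree lower bounds do not cover searches that abandon part of a window before reporting that nothing is near.
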